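# Optimal model averaging in high-dimensional survival analysis when the candidate models are chosen from the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step model averaging for censored responses uses one sample to screen the covariates, fit $K$ candidate models and choose their weights. The existing optimality theorem for this procedure treats the screened models as fixed. We first show that this matters: under the conditions of that theorem, delete-one cross-validation after screening can lose a factor of order $\log n$. We then prove that asymptotically optimal weights exist for arbitrary screening, grouping and fitting rules, provided the smallest attainable loss is of larger order than $K\sqrt n$. The weights apply to the candidates fitted on the whole sample, and the benchmark is the best weight vector for that same sample. The error distribution may be unknown, censoring may depend on the covariates, and two moments suffice. More generally, the threshold is $K\sqrt{\chi_n}$, where $\chi_n$ measures the error of a reference distribution for the data. A matching lower bound shows that this threshold is sharp.

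## 1. Introduction

Forecasting a survival response from many more covariates than subjects usually starts with a reduction of dimension. Ando and Li (2014) proposed to rank the covariates, divide the leading ones into groups, and average the least squares fits of the groups with weights in $[0,1]^K$. Yan et al. (2021) extended this approach to censored responses through the Buckley–James method. Their main theorem states that the delete-one cross-validation weights satisfy

$$
\frac{L(\hat\omega)}{\inf_{\omega\in[0,1]^K}L(\omega)}\longrightarrow 1\quad\text{in probability},\tag{1}
$$

where $L$ is the squared error loss for the mean vector $\mu$. Their key condition is that the oracle risk dominates $K^{2+1/\kappa}\|\mu\|$, with $4\kappa$ finite moments. The proof treats the groups as nonrandom, although the procedure selects them from the responses.

For prescribed candidates and uncensored data, much sharper results are now available. Zhang (2021) obtained (1) over the simplex when the oracle risk dominates $K^2$. Peng (2026), building on Bellec (2018), reduced the remainder to order $K$ for affine estimators with sub-Gaussian errors. Wan, Fang and Jiang (2025) and Yu, Li and Zhang (2026) treat averages of penalized estimators in high dimensions. General data-driven candidates are usually handled by splitting the sample, as in Keleş, van der Laan and Dudoit (2004) for censored outcomes and Cui and Yang (2026) for adaptive model construction. The benchmark then refers to the training subsample. We know of no published result that gives (1) for the full-sample candidates of an unrestricted screening rule.

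This article makes three contributions. First, we give an example that meets the conditions of Yan et al. (2021) but in which their loss ratio diverges once screening is taken into account. Second, we prove (1) for arbitrary data-dependent candidates. When $\|\mu\|^2\asymp n$, our condition also lowers the factor $K^{2+1/\kappa}$ to $K$. Third, we show that no method can weaken this condition.

The result has two costs. We assume a bounded mean and an overlap condition, which the earlier theorem does not. Also, the optimal weights come from a minimax argument, and we have no efficient algorithm for them. We therefore add a computable rule with a weaker guarantee.

Several ideas come from other work. The selection bias of cross-validation after screening was documented by Ambroise and McLachlan (2002). Making an undetectable change to a sample is the idea of sample amplification (Axelrod et al. 2020). Feldman et al. (2026) use amplification to estimate the probability of a data-dependent event, and their work is the closest in spirit to ours. Our posterior martingale argument is a version of the pinning method (Montanari 2008; Raghavendra and Tan 2012), with a potential designed to control relative loss. The lower bound uses random sets as in Talagrand (1996) and additive secret sharing (Benaloh and Leichter 1990). Elder (2016) used codes for a related purpose.

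Section 2 describes the setting. Section 3 studies cross-validation after screening. Section 4 presents the new weights and their theory, and Section 5 concludes. Proofs are in the Appendix.

## 2. Models and Methods

Let $Y_i$ and $C_i$ be the transformed survival and censoring times of subject $i$. We observe $Z_i=(Y_i^*,\delta_i)$, where $Y_i^*=Y_i\wedge C_i$ and $\delta_i=I(Y_i\le C_i)$, together with covariates $X_i\in\mathbb R^p$, $p\ge n$. We condition on the design matrix $X$, whose columns are $x_1,\dots,x_p$.

The $Z_i$ are independent with laws $P_i$. We write $Z=(Z_1,\dots,Z_n)$ and $\mu_i=E(Y_i\mid X)$. A model is a set $\Theta$ of possible values of $\theta=(\mu,P_1,\dots,P_n)$, whose laws are dominated by a $\sigma$-finite measure. It may be nonparametric, and $\mu$ need not be linear or sparse.

*Step 1: Construct candidate forecasts.* These are any measurable functions $\hat\mu_1(Z),\dots,\hat\mu_K(Z)$ with values in $\mathbb R^n$. All screening, imputation and tuning is part of these functions. Let $\mathcal S(Z)$ be their linear span and $\Pi=\Pi(Z)$ the orthogonal projection onto it.

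*Step 2: Choose the weights.* For $\omega\in\mathcal V=[0,1]^K$, put

$$
\hat\mu(\omega)=\sum_{k=1}^K\omega_k\hat\mu_k,\qquad L(\omega)=\|\mu-\hat\mu(\omega)\|^2,\qquad L^*=\min_{\omega\in\mathcal V}L(\omega).
$$

A weight rule is a possibly randomized function of the data with values in $\mathcal V$.

For $A\subset\{1,\dots,p\}$, let $\mathcal S_A$ be the span of $\mathbf 1$ and $\{x_j:j\in A\}$, with hat matrix $H_A$.

## 3. Cross-Validation after the Marginal Buckley–James Filter

### 3.1. Screening method

Yan et al. (2021) rank the covariates by their absolute marginal Buckley–James coefficients and cut the first $q$ into groups $A_1,\dots,A_K$. They apply $H_k=H_{A_k}$ to the imputed responses, and choose $\hat\omega_{\rm cv}$ by delete-one cross-validation with the groups held fixed.

Without censoring, the index of $x_j$ is $|x_j^\top Y|/\|x_j\|^2$, and $\hat\omega_{\rm cv}$ minimizes

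$$
\mathcal M(\omega)=\Big\|Y-\sum_k\omega_k\{Y-D_k(I-H_k)Y\}\Big\|^2,\qquad D_k={\rm diag}\{(1-H_{k,ii})^{-1}\}.
$$

Write $p_k=|A_k|+1$ and $\xi_n=\inf_\omega E\{L(\omega)\mid X\}$. Their Theorem 2 assumes bounded error moments of order $4\kappa$ and

$$
\max_iH_{k,ii}=O\Big(\frac{p_k}{n}\Big),\quad p_k=O(n^{3/4}),\quad \frac{K^{2+1/\kappa}\|\mu\|}{\xi_n}\to0,\quad \|\mu\|^2=O(n),\quad \frac{K^2q}{n}\to0.\tag{2}
$$

### 3.2. Theoretical property

**THEOREM 1.** *Let $p=n^2$, $d=\lfloor n^{2/3}\rfloor$ and $Y=X\beta+\epsilon$, where the entries of $X$ and $\epsilon$ are independent standard normal. Let $\beta_j=n^{-1/2}\log n$ for $j\le d$ and $\beta_j=0$ otherwise. Suppose there is no censoring, and use $K=2$ groups of size $d$. Then, with probability tending to one, $A_1$ is exactly the active set, the bounds in (2) hold, and*

$$
L(\hat\omega_{\rm cv})\ge c\,L^*\log n
$$

*for a constant $c>0$. Moreover, $L^*/d\to1$ in probability.*

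Thus even perfect screening does not justify treating the groups as fixed. The second group was selected for its correlation with the noise, and cross-validation gives it a weight near one.

## 4. Optimal Model Averaging Procedure

### 4.1. Imputed responses and reference distributions

An *imputation rule* $V_i(z;Z)$ converts an outcome $z$ of subject $i$ into a number. Its second argument allows nuisance parameters to be estimated from the same sample. Its bias is

$$
b_i(Z)=\int V_i(z;Z)\,dP_i(z)-\mu_i .
$$

Buckley–James imputation is one such rule. The rule used here need not be the one used in Step 1.

A *reference distribution* $Q_i$ is a known law for the outcome of subject $i$. Put $r_i=dQ_i/dP_i$ and $R={\rm diag}\{r_i(Z_i)\}$. For $\sigma>0$, let $\varphi$ be coordinatewise truncation to $[-\sigma,\sigma]$, and define, with $0/0=0$,

$$
\rho(Z)=\sup_{f\in\mathcal S(Z)}\frac{\|\Pi(R-I)\{\mu-\varphi(f)\}\|}{\|\mu-f\|}.
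$$

The following conditions are imposed for every $\theta\in\Theta$.

- **(A1)** For all $i$ and $Z$, $|\mu_i|\le\sigma$ and $\int V_i(z;Z)^2dP_i(z)\le\sigma^2$. Also $E\|b(Z)\|^2\le\bar b_n^2$.
- **(A2)** $Q_i\ll P_i$, $r_i\le B$ and $\sum_i\int(r_i-1)^2dP_i\le\chi_n$, where $\chi_n\ge1$.
- **(A3)** $E\rho(Z)^2\le\rho_n^2$.

Condition (A1) allows covariate-dependent censoring. Suppose $C_i$ is independent of $Y_i$ given $X$, and let $G_i(y)=P(C_i\ge y\mid X)$. Assume $G_i(Y_i)\ge g>0$ and $EY_i^2\le g^2\sigma^2$. Following Koul, Susarla and Van Ryzin (1981), take $V_i=\delta_iY_i^*/\max\{\hat G_i(Y_i^*),g\}$. Then (A1) holds with

$$
\bar b_n^2=\sigma^2\sup_\theta\sum_iE\sup_y|\hat G_i(y)-G_i(y)|^2.
$$

A root mean square rate of $n^{-1/4}$ for $\hat G_i$ gives $\bar b_n^2=O(\sqrt n)$.

In (A2), the bound $r_i\le B$ always permits the choice $\chi_n=Bn$. The reference can therefore be very crude. If the density of an uncensored outcome is bounded below on a known interval, we may take $Q_i$ uniform on that interval, with $\delta=1$.

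Condition (A3) excludes candidates that interpolate the responses. It follows from a condition on the design alone. Let $\vartheta(\tau)$ be the largest eigenvalue of any principal submatrix, of order at most $\tau n$, of any $H_A$ with $|A|\le q$.

- **(A3′)** For each $Z$, $\mathcal S(Z)\subset\mathcal S_A$ for some $A$ with $|A|\le q$. For some sequence $\tau_n\in(0,1]$,
$$\vartheta(\tau_n)+\frac{q\log(ep/q)}{\tau_nn}\to0.$$

By Lemma 1, (A2) and (A3′) imply (A3) with $\rho_n\to0$, however $A$ is selected. For sub-Gaussian covariates, the displayed limit holds whenever $q\log(ep/q)=o(n)$.

### 4.2. Weight selection

Independently for each subject, replace $Z_i$ with probability $h$ by a draw from $Q_i$. Let $J_i$ indicate a replacement, and call the new sample $\tilde Z$. If $h\sqrt{\chi_n}$ is small, $\tilde Z$ has nearly the same law as $Z$, and the removed outcomes are available for validation. With $\Psi(x)=\int_0^x\varphi(v)\,dv$, define the convex criterion

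$$
\Gamma(f)=\sum_{i=1}^n\Big[\frac{J_i}{h}\{\Psi(f_i)-V_i(Z_i;\tilde Z)f_i\}+\frac{f_i^2}{2}-\Psi(f_i)\Big].\tag{3}
$$

On $[-\sigma,\sigma]^n$ this is a squared validation error, up to scale and an additive constant. Minimize it over

$$
\mathcal B(\tilde Z)=\{f\in\mathcal S(\tilde Z):\|f\|\le\sigma\sqrt n\}.
$$

Let $\tilde\omega\in\mathcal V$ give the average of the $\hat\mu_k(\tilde Z)$ closest to the minimizer.

These weights suit the candidates built from $\tilde Z$. They need not suit those built from $Z$, since a small change in the data can change the selected models completely. To obtain weights for $Z$ itself, we put a prior on $\Theta$, treat $Z$ as though it were already perturbed, and minimize the posterior expectation of $\Gamma$. We show that the unobserved validation outcomes would have added little information. A minimax argument then removes the prior.

### 4.3. Theoretical results of model averaging

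Put $a_n=\sigma^2K\sqrt{\chi_n}+\bar b_n^2$.

**THEOREM 2.** *Under Conditions (A1)–(A3), there is a weight rule $\hat\omega$ such that, for all $\theta\in\Theta$, $0<\eta\le1$ and integers $m\ge1$,*

$$
P\Big\{\sqrt{L(\hat\omega)}>(1+\eta)\sqrt{L^*}+4^m\eta\sqrt{a_n}\Big\}\le\frac{Cm^2}{\eta^2}\big(2^{-m}+\rho_n^{1/2}+\chi_n^{-1/4}\big),\tag{4}
$$

*where $C$ depends only on $B$. Consequently, if $B$ is fixed, $\rho_n\to0$, $\chi_n\to\infty$ and $a_n/L^*\to0$ in probability, then*

$$
\frac{L(\hat\omega)}{\inf_{\omega\in\mathcal V}L(\omega)}\to1\quad\text{in probability}.
$$

The rule depends on the model and on the functions in Step 1, but it does not require knowledge of the size of $L^*$.

For fixed $\sigma$ and $\chi_n=Bn$, the condition is $L^*\gg K\sqrt n+\bar b_n^2$. If both $\|\mu\|^2$ and the oracle loss have order $n$, this permits $K=o(n^{1/2})$, whereas (2) forces $K=o(n^{1/4})$. Neither sure screening nor stability of the selected groups is needed. The choice of $q$ and of the number of groups is also covered: pool the candidates from all choices and let $K$ be their total number.

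Theorem 2 applies to the example of Theorem 1. There $\max_i|\mu_i|\le1$ and (A3′) hold with probability tending to one. We may take $V_i=Y_i$ and $Q_i$ uniform on $[-1,1]$. Since $L^*\sim n^{2/3}$, the new weights satisfy (1) while the cross-validation weights do not.

A better reference lowers the threshold, and the reference can be estimated.

**COROLLARY 1.** *Assign subjects to a pilot group by independent fair coins. For the other subjects, compute $Q_i$ from the pilot group, and suppose that (A2), restricted to these subjects, holds with probability tending to one. Let $\sigma$ and $B$ be fixed and $\chi_n\to\infty$. Assume (A3′), and (A1) with $\bar b_n^2=o(K\sqrt{\chi_n})$. Then there is a weight rule that satisfies (1), for the full-sample candidates, whenever $K\sqrt{\chi_n}/L^*\to0$ in probability.*

For example, suppose that the errors are standard logistic and independent of the censoring times, whose laws are known. Let $Q_i$ be the law of $Z_i$ when $\mu_i$ is replaced by a pilot estimate $\mu_i^0\in[-\sigma,\sigma]$. Then $|\log r_i|\le|\mu_i^0-\mu_i|$, so $\chi_n$ can be a constant multiple of a high-probability bound on the pilot loss. The oracle loss then needs only to dominate $K$ times the *square root* of that bound. It can be far below both the pilot loss and $\sqrt n$.

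The next result shows that the order $K\sqrt{\chi_n}$ is sharp.

**THEOREM 3.** *Let $\chi_n=o(n)$, $3\le K=o(\sqrt{\chi_n})$ and $1\le l_n=o(K\sqrt{\chi_n})$. For large $n$ there are a design, a finite family $\Theta$ of linear models with a known censoring law, and $K$ candidates linear in the covariates, with the following properties.*

*(i) Conditions (A1)–(A3) hold with $\sigma^2=8$, $\bar b_n=0$, $B=2$, the given $\chi_n$, and $\rho_n\to0$. Also $L^*\ge l_n$ always.*

*(ii) There are $M_n\to\infty$ and an absolute constant $c>0$ such that every estimator $\check\mu$ satisfies*

$$
\max_{\theta\in\Theta}P\{\|\check\mu-\mu\|^2\ge M_nL^*\}\ge c.
$$

In particular, the remainders $K$ and $K^2$ known for prescribed candidates cannot extend to all data-dependent ones. Since $\chi_n/n$ may vanish arbitrarily slowly, $\sqrt n$ cannot be replaced by a smaller order in the condition $L^*\gg K\sqrt n$. This is a worst-case statement, and a particular screening rule may allow a weaker condition.

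Finally, let $\tilde L$ and $\tilde L^*$ be the loss and the oracle loss of the candidates built from $\tilde Z$.

**PROPOSITION 1.** *Assume (A1)–(A3), with $B$ fixed and $\rho_n\to0$. Take $h=\gamma_n/\sqrt{\chi_n}$, where $\gamma_n\to0$ and $a_n/(\gamma_nL^*)\to0$ in probability. Then $\tilde L(\tilde\omega)/\tilde L^*\to1$ in probability, and the total variation distance between the laws of $\tilde L^*$ and $L^*$ tends to zero.*

This rule needs one run of Step 1 and two convex programs in $K$ variables. It matches the full-sample oracle in distribution, whereas Theorem 2 matches it on the observed sample.

## 5. Conclusions

Screening can destroy the optimality of delete-one cross-validation. Optimal weights nevertheless exist for every screening rule under our conditions, and $K\sqrt{\chi_n}$ is the sharp threshold for the oracle loss. Two questions remain open. One is whether the weights of Theorem 2 can be computed efficiently. The other is the exact threshold for the marginal Buckley–James filter itself.

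## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. We use three standard results.

- **(R1)** (Vershynin 2012, Theorem 5.39.) Let an $m\times k$ matrix have independent isotropic sub-Gaussian rows. With probability at least $1-2e^{-ct^2}$, its singular values lie within $C\sqrt k+t$ of $\sqrt m$. The constants depend only on the sub-Gaussian norm.
- **(R2)** (Balder 1988, Theorem 2.3.) Let $\nu$ be a probability measure. Consider the maps $\kappa\mapsto\iint g(z,\omega)\kappa(d\omega\mid z)\nu(dz)$, where $g$ is measurable in $z$, continuous in $\omega$, and $\sup_\omega|g|$ is integrable. The set of Markov kernels $\kappa$ into a compact metric space is compact in the weakest topology making these maps continuous.
- **(R3)** (Ledoux and Talagrand 1991, Theorem 4.12.) For independent random signs $\varepsilon_i$, a bounded set $T$, and 1-Lipschitz functions $\psi_i$ with $\psi_i(0)=0$, we have $E\sup_{t\in T}|\sum\varepsilon_i\psi_i(t_i)|\le2E\sup_{t\in T}|\sum\varepsilon_it_i|$.

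### Proof of Theorem 1

All bounds in this proof hold with probability tending to one. The $\mu_i$ are independent $N(0,d\log^2n/n)$. Hence

$$
\|\mu\|^2\sim d\log^2n,\qquad\max_i|\mu_i|\le1,\qquad\|Y\|^2\sim n,\qquad\max_iY_i^2\le C\log n.
$$

By (R1) and a union bound, the Gram matrix of any $2d+1$ columns of $n^{-1/2}(\mathbf 1,X)$ is within $e_n=C(d\log n/n)^{1/2}$ of the identity in operator norm.

*The groups.* Bernstein's inequality gives $\max_j|x_j^\top Y/n-\beta_j|\le C(\log n/n)^{1/2}$, so $A_1=\{1,\dots,d\}$. Given $Y$, the variables $z_j=x_j^\top Y/\|Y\|$, $j>d$, are independent standard normal. More than $d$ of them exceed $\sqrt{\log n}$, and none exceeds $3\sqrt{\log n}$ in modulus. Thus $z_j^2\asymp\log n$ on $A_2$, and the Gram bound gives

$$
\|\hat\mu_2\|^2\asymp d\log n,\qquad\text{where }\hat\mu_k=H_kY.
$$

*The leverages.* The Gram bound gives $H_{k,ii}\le2(1+\sum_{j\in A_k}x_{ij}^2)/n$. For $k=1$ this is at most $Cd/n$. For $j>d$, write $x_j=z_jY/\|Y\|+\|x_j^\perp\|U_j$. Given $Y$, the $U_j$ are independent and uniform on the unit sphere of $Y^\perp$. They are also independent of the ranking of the inactive covariates. Bernstein's inequality gives $\max_i\sum_{j\in A_2}nU_{ij}^2\le Cd$. The components along $Y$ contribute at most $Cd\log^2n/n$ to $\sum_{j\in A_2}x_{ij}^2$. Therefore $\max_{i,k}H_{k,ii}\le Cd/n$.

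*The loss.* The Gram bound also gives $\|H_1H_2-H_\emptyset\|\le Ce_n$, and so $\|H_1\hat\mu_2\|\le\|H_\emptyset Y\|+Ce_n\|\hat\mu_2\|$. Since $\|H_\emptyset Y\|=O_p(1)$,

$$
|\langle\mu,\hat\mu_2\rangle|+|\langle\hat\mu_1,\hat\mu_2\rangle|=O_p(n^{1/2}\log^2n)=o_p(d).
$$

Next, $\hat\mu_1=\mu+H_1\epsilon$, $\|H_1\epsilon\|^2\sim d$ and $\langle\mu,\epsilon\rangle=o_p(d)$. Uniformly on $\mathcal V$, therefore,

$$
L(\omega)=(1-\omega_1)^2\|\mu\|^2+\omega_1^2d+\omega_2^2\|\hat\mu_2\|^2+o_p(d).
$$

It follows that $L^*\sim d$ and $\xi_n\ge E(L^*\mid X)\ge d/4$. All of (2) now follows.

*The criterion.* Each delete-one fit differs from $\hat\mu_k$ by at most $C(d/n)\|Y\|$ in norm. Hence, uniformly on $\mathcal V$,

$$
\mathcal M(\omega)=\|Y\|^2-\sum_k\|\hat\mu_k\|^2+\sum_k(1-\omega_k)^2\|\hat\mu_k\|^2+O_p(d).
$$

Comparison with $\omega=(1,1)$ shows that the second coordinate of $\hat\omega_{\rm cv}$ tends to one. Thus $L(\hat\omega_{\rm cv})\ge cd\log n$. ∎

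### Three lemmas

**LEMMA 1.** *Put $D=q\log(ep/q)$, and suppose $\max_i|\mu_i|\le\sigma$.*

*(i) If $\zeta_1,\dots,\zeta_n$ are independent, centred and bounded by $B$ in modulus, then for $0<\tau\le1$,*

$$
E\max_{|A|\le q}\sup_{f\in\mathcal S_A}\frac{\|H_A\,{\rm diag}(\zeta)\{\mu-\varphi(f)\}\|^2}{\|\mu-f\|^2}\le CB^2\Big\{\vartheta(\tau)+\frac{D}{\tau n}\Big\}.
$$

*With $\zeta_i=r_i(Z_i)-1$, this shows that (A2) and (A3′) imply (A3) with $\rho_n\to0$.*

*(ii) Let the $X_i$ be independent and identically distributed. Suppose every linear combination of $1$ and $q$ covariates has sub-Gaussian norm at most a fixed multiple of its $L^2$ norm. If $D=o(n)$, the limit in (A3′) holds in probability with $\tau_n=(D/n)^{1/2}$.*

**Proof.** (i) The left side is at most $B^2$, so we may assume $q+2\le n$. Let $\mathcal S_A^+$ be the span of $\mathcal S_A$ and $\mu$. We have

$$
\mu_i-\varphi(f_i)=(\mu_i-f_i)\int_0^1I\{|f_i+t(\mu_i-f_i)|\le\sigma\}\,dt.
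$$

It therefore suffices to bound $|\sum_{i\in F}\zeta_iu_iv_i|$ over unit vectors $u\in\mathcal S_A$ and $v\in\mathcal S_A^+$, and over sets $F=\{i:|y_i|\le\sigma\}$ with $y\in\mathcal S_A^+$.

Each $F$ is the intersection of two sets from a class of VC dimension at most $q+2$. By Sauer's lemma there are at most $\{en/(q+2)\}^{2(q+2)}$ such sets for each $A$. At the cost of a factor 2, we may restrict $u$ and $v$ to $1/4$-nets of size at most $9^{q+2}$. This leaves at most $e^{CD}$ choices of $(A,F,u,v)$.

Fix one choice. Fewer than $\tau n$ coordinates have $u_i^2>1/(\tau n)$, and by Cauchy–Schwarz they contribute at most $B\vartheta(\tau)^{1/2}$. By Hoeffding's inequality, the remaining sum is sub-Gaussian with variance proxy $B^2/(\tau n)$. The expected maximum of $e^{CD}$ such squared sums is at most $CB^2D/(\tau n)$.

(ii) For each $A$, whiten the vector consisting of $1$ and the covariates in $A$. Apply (R1) to the full matrix and to each set of $\lfloor\tau_nn\rfloor$ rows, with $t^2=C\{D+\tau_nn\log(e/\tau_n)\}=o(n)$. A union bound gives $\vartheta(\tau_n)\le C\{\tau_n\log(e/\tau_n)+D/n\}$ with probability tending to one. ∎

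To cover Corollary 1 as well, we now allow known multipliers $\lambda_i\in[0,2]$. In Theorem 2 and Proposition 1 they all equal one. Subjects with $\lambda_i=0$ are conditioned upon and never replaced. In (3) we replace $J_i$ by $\lambda_iJ_i$, and in the definition of $\rho$ we take $R={\rm diag}(\lambda_ir_i)$.

Put $t_*=1/(2\sqrt{\chi_n})$. Let $P^t$ be the product of the laws $P_i^t=(1-t)P_i+tQ_i$, with expectation $E_t$.

**LEMMA 2.** *Assume (A1) and (A2), and let $0\le t\le t_*$.*

*(i) For every function $g\ge0$, $E_tg\le(2E_0g^2)^{1/2}$ and $E_0g\le(2E_tg^2)^{1/2}$. The total variation distance between $P^t$ and $P^0$ is at most $t\sqrt{\chi_n}$.*

*(ii) Apply the replacement step of Section 4.2 to a sample with law $P^s$, where $1-t=(1-h)(1-s)$. Then $\tilde Z\sim P^t$. Evaluate $\Pi$, $\rho$ and $b$ at $\tilde Z$. For $f\in\mathcal S(\tilde Z)$, put $S(f)=-\Pi\nabla\Gamma(f)$ and $e(f)=E\{S(f)\mid\tilde Z\}$. Then*

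$$
\|e(f)-(\Pi\mu-f)\|\le(\rho+Ct)\|\mu-f\|+C(\|b\|+\sigma),\tag{A.1}
$$

$$
E\{\|S(f)-e(f)\|^2\mid\tilde Z\}\le C\sigma^2K/h.\tag{A.2}
$$

**Proof.** (i) We have $dP_i^t/dP_i=1+t(r_i-1)$, so $E_0(dP^t/dP^0)^2\le e^{t^2\chi_n}\le2$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, also $E_t(dP^0/dP^t)^2\le e^{2t^2\chi_n}\le2$. Cauchy–Schwarz gives the first two claims. It also bounds the total variation distance by $\frac12(e^{t^2\chi_n}-1)^{1/2}\le t\sqrt{\chi_n}$.

(ii) Given $\tilde Z$, the pairs consisting of $J_i$ and the outcome before replacement are independent over $i$. Bayes' formula gives

$$
w_i:=E\Big(\frac{\lambda_iJ_i}{h}\,\Big|\,\tilde Z\Big)=\frac{\lambda_ir_i(\tilde Z_i)}{1+t\{r_i(\tilde Z_i)-1\}}.
$$

Hence $w_i\le2B$ and $|w_i-\lambda_ir_i|\le2tB^2$.

Given $\tilde Z$ and $J_i=1$, the removed outcome has law $P_i^s$. Its imputed value has mean $\mu_i+b_i^s$, where $b_i^s=b_i+s\int V_i(r_i-1)\,dP_i$. Set $b_i^s=0$ when $\lambda_i=0$. By Cauchy–Schwarz,

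$$
\|b^s\|\le\|b\|+s\sigma\sqrt{\chi_n}\le\|b\|+\sigma.
$$

With $W={\rm diag}(w_i)$, differentiation of (3) gives

$$
\begin{aligned}
e(f)&=\Pi\big[W\{\mu+b^s-\varphi(f)\}-f+\varphi(f)\big]\\
&=\Pi\mu-f+\Pi(W-I)\{\mu-\varphi(f)\}+\Pi Wb^s.
\end{aligned}
$$

Since $\|\mu-\varphi(f)\|\le\|\mu-f\|$, this proves (A.1).

The coordinates of $\nabla\Gamma(f)$ are conditionally independent. As $P_i^s\le BP_i$, each has variance at most $(2w_i/h)\int\{V_i-\varphi(f_i)\}^2dP_i^s\le C\sigma^2/h$. Now ${\rm tr}\,\Pi\le K$ gives (A.2). ∎

**LEMMA 3.** *For finitely many vectors $\mu_\theta$, real numbers $\Delta_\theta$ and $a>0$, put*

$$
\mathcal K_a(\Delta)=\sum_{\theta,\theta'}\Delta_\theta\Delta_{\theta'}\big(1+\|\mu_\theta-\mu_{\theta'}\|^2/a\big)^{-1/2}.
$$

*Then, for every $f\in\mathbb R^n$,*

$$
\Big\|\sum_\theta\Delta_\theta\frac{\mu_\theta-f}{a+\|\mu_\theta-f\|^2}\Big\|^2\le\frac{\pi}{2a}\mathcal K_a(\Delta).
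$$

*In particular, $\mathcal K_a$ is a nonnegative quadratic form.*

**Proof.** By translation and scaling we may take $f=0$ and $a=1$. Put $g_s=\sum_\theta\Delta_\theta e^{-s\|\mu_\theta\|^2}\mu_\theta$. Expanding $e^{2s\langle\mu_\theta,\mu_{\theta'}\rangle}$ gives

$$
\sum_{\theta,\theta'}\Delta_\theta\Delta_{\theta'}e^{-s\|\mu_\theta-\mu_{\theta'}\|^2}=\sum_{k\ge0}\frac{(2s)^k}{k!}\Big\|\sum_\theta\Delta_\theta e^{-s\|\mu_\theta\|^2}\mu_\theta^{\otimes k}\Big\|^2\ge2s\|g_s\|^2.
$$

Integrating against $s^{-1/2}e^{-s}ds$ yields $\sqrt\pi\,\mathcal K_1(\Delta)\ge2\int_0^\infty s^{1/2}e^{-s}\|g_s\|^2ds$.

The vector in the statement equals $\int_0^\infty e^{-s}g_s\,ds$. By Cauchy–Schwarz, its squared norm is at most $\sqrt\pi\int_0^\infty s^{1/2}e^{-s}\|g_s\|^2ds$. ∎

### Proof of Theorem 2

For $a>0$, define the bounded loss

$$
\ell_a(\theta,Z,\omega)=\frac{(\sqrt{L(\omega)}-\sqrt{L^*})^2}{a+L^*+(\sqrt{L(\omega)}-\sqrt{L^*})^2}.
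$$

For $f\in\mathcal S(Z)$, let $\omega[f]$ minimize $\|\hat\mu(\omega)-f\|$ over $\mathcal V$. Projection onto the convex set $\hat\mu(\mathcal V)$ is 1-Lipschitz, and it sends $\mu$ and $\Pi\mu$ to the same point. Hence

$$
\sqrt{L(\omega[f])}-\sqrt{L^*}\le\|\Pi\mu-f\|.\tag{A.3}
$$

Also $\|\mu-f\|^2\le L^*+\|\Pi\mu-f\|^2$. Therefore

$$
\ell_a(\theta,Z,\omega[f])\le\frac{\|\Pi\mu-f\|^2}{a+\|\mu-f\|^2}.\tag{A.4}
$$

*Step 1: A rule for a given prior.* Draw $\theta$ from a prior with finite support, and draw $Z^0$ from its law. Take $h=t_*/n$. For $j=1,\dots,n$, obtain $Z^j$ from $Z^{j-1}$ by the replacement step, with indicators $J^j$ and criterion $\Gamma_j$. Given $\theta$, the law of $Z^j$ is $P^{t_j}$, where $t_j=1-(1-h)^j\le t_*$.

Let $f_j(Z^j)$ minimize $E\{\Gamma_j(f)\mid Z^j\}$ over $\mathcal B(Z^j)$. This expectation also averages over $\theta$, so $f_j$ is a function of $Z^j$ alone. Taking minimizers of smallest norm makes $f_j$ and $\omega[f_j]$ measurable.

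Write $S_j=-\Pi\nabla\Gamma_j(f_j)$, with $\Pi=\Pi(Z^j)$. By (A1), every $\Pi\mu_\theta$ lies in $\mathcal B(Z^j)$. The first-order condition for $f_j$ thus gives

$$
\langle\Pi\mu_\theta-f_j,\,E(S_j\mid Z^j)\rangle\le0\quad\text{for every }\theta.\tag{A.5}
$$

*Step 2: Its Bayes risk.* Let $\mathcal F_j$ be generated by $Z^j$ and all $(J^l,Z^l)$ with $l>j$. These $\sigma$-fields decrease in $j$. The replacement mechanism does not involve $\theta$, so the posterior $\pi_j$ given $\mathcal F_j$ depends only on $Z^j$. The $\pi_j$ form a reverse martingale. Orthogonality of its increments gives

$$
\sum_{j=1}^nE\mathcal K_a(\pi_{j-1}-\pi_j)=E\mathcal K_a(\pi_0)-E\mathcal K_a(\pi_n)\le1.\tag{A.6}
$$

Define

$$
g_j(\theta)=\frac{\Pi\mu_\theta-f_j}{a+\|\mu_\theta-f_j\|^2},\qquad e_j=E(S_j\mid\theta,Z^j).
$$

Both $S_j$ and the function $g_j(\cdot)$ are $\mathcal F_{j-1}$-measurable. Hence

$$
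\begin{aligned}
E\langle g_j(\theta),e_j\rangle=E\langle g_j(\theta),S_j\rangle
&=E\Big\langle\sum_{\theta'}\pi_{j-1}(\theta')g_j(\theta'),\,S_j\Big\rangle\\
&\le E\Big\langle\sum_{\theta'}(\pi_{j-1}-\pi_j)(\theta')g_j(\theta'),\,S_j\Big\rangle.
\end{aligned}
$$

The inequality follows from (A.5), because $\sum_{\theta'}\pi_j(\theta')g_j(\theta')$ is a $Z^j$-measurable nonnegative combination of the vectors $\Pi\mu_{\theta'}-f_j$.

By Lemma 3, and because $\Pi$ is a contraction, the last sum has squared norm at most $C\mathcal K_a(\pi_{j-1}-\pi_j)/a$. The formula for $e(f)$ in Lemma 2 gives $\|e_j\|^2\le C\sigma^2n\le C\sigma^2/h$. With (A.2), this yields

$$
E\|S_j\|^2\le C\sigma^2K/h=C\sigma^2Kn\sqrt{\chi_n}.
$$

Cauchy–Schwarz and (A.6) now give

$$
\frac1n\sum_{j=1}^nE\langle g_j(\theta),e_j\rangle\le C\Big(\frac{\sigma^2K\sqrt{\chi_n}}{a}\Big)^{1/2}.\tag{A.7}
$$

The right side of (A.4) at $f_j$ is $\langle g_j(\theta),\Pi\mu-f_j\rangle$. Moreover, $\|g_j(\theta)\|\,\|\mu-f_j\|\le1$ and $\|g_j(\theta)\|\le a^{-1/2}$. By (A.1),

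$$
\ell_a(\theta,Z^j,\omega[f_j])\le\langle g_j(\theta),e_j\rangle+\rho(Z^j)+Ct_*+\frac{C(\|b(Z^j)\|+\sigma)}{\sqrt a}.
$$

Lemma 2(i) gives $E\rho(Z^j)\le\sqrt2\rho_n$ and $E\|b(Z^j)\|\le\sqrt2\,\bar b_n$. Together with (A.7), we obtain

$$
\frac1n\sum_{j=1}^nE\ell_a(\theta,Z^j,\omega[f_j])\le C\{\rho_n+\chi_n^{-1/2}+(a_n/a)^{1/2}\}.
$$

Now define a rule for the unperturbed sample $Z$: choose $j$ uniformly and return $\omega[f_j(Z)]$. This rule does not depend on $a$. By Lemma 2(i), the bound $\ell_a^2\le\ell_a$ and Jensen's inequality, its Bayes risk for every $\ell_a$ is at most

$$
\varepsilon(a):=C\{\rho_n^{1/2}+\chi_n^{-1/4}+(a_n/a)^{1/4}\}.
$$

Its Bayes risk is therefore at most one for the combined loss

$$
\ell=\sum_{m\ge1}\frac{\ell_{16^ma_n}}{m(m+1)\,\varepsilon(16^ma_n)}.
$$

*Step 3: Removing the prior.* The loss $\ell$ is bounded and continuous in $\omega$, and the model is dominated. By (R2), the weight rules form a compact convex set on which each risk $E_\theta\ell$ is continuous and affine.

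For finite $\Theta_0\subset\Theta$, the attainable risk vectors thus form a compact convex subset of $\mathbb R^{\Theta_0}$. If this set missed $(-\infty,1]^{\Theta_0}$, a separating hyperplane would give a prior under which every rule has Bayes risk above one. That contradicts Step 2. By the finite intersection property, a single rule $\hat\omega$ satisfies $E_\theta\ell\le1$ for all $\theta\in\Theta$.

For this rule, $E_\theta\ell_{16^ma_n}\le m(m+1)\varepsilon(16^ma_n)$. On the event in (4), $\ell_{16^ma_n}\ge\eta^2/2$. Markov's inequality proves (4). The convergence statement follows by letting first $n$ and then $m$ tend to infinity. ∎

### Proof of Corollary 1

Put $\lambda_i=0$ in the pilot group and $\lambda_i=2$ otherwise. Let $\mathcal G$ be generated by $\lambda$ and the pilot data. Write

$$
\lambda_ir_i-1=\lambda_i(r_i-1)+(\lambda_i-1).
$$

Apply Lemma 1(i) to the first term conditionally on $\mathcal G$, and to the second term unconditionally. This gives $E[\rho^2I\{\text{(A2) holds}\}]\le v_n^2$ for a positive sequence $v_n\to0$ that does not depend on $\theta$.

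Let $\mathcal E_\theta\in\mathcal G$ be the event that (A2) holds, $E(\rho^2\mid\mathcal G)\le v_n$ and $E(\|b\|^2\mid\mathcal G)\le K\sqrt{\chi_n}$. By Markov's inequality, $P(\mathcal E_\theta)\to1$. Define $\ell$ as before, with $\rho_n^2=v_n$ and $a_n=(\sigma^2+1)K\sqrt{\chi_n}$.

For a finite prior, condition on $\mathcal G$. Restrict the posterior to those $\theta$ for which $\mathcal E_\theta$ occurs, and renormalize it. If it gives this set no mass, use any weights. Steps 1 and 2 above, applied to the restricted posterior, give a rule with Bayes risk at most one for the loss $\ell I(\mathcal E_\theta)$. Step 3, applied to this loss and the data $(\lambda,Z)$, yields (4) with the additional term $P(\mathcal E_\theta^c)$. ∎

### Proof of Theorem 3

*Design and censoring.* Put $q=\lfloor\chi_n/2\rfloor$ and $s=\lfloor n/q\rfloor$, so that $q,s\to\infty$. Form $q$ disjoint blocks of $s$ subjects. The first $q$ covariates are the block indicators, and the others are zero. Let $Y_i=\mu_i=X_i^\top\beta$, with $|\beta_j|\le2/\sqrt s$.

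Independently for each subject, let $C_i=3$ with probability $\alpha=1-2^{-1/s}$, and $C_i=-3$ otherwise. Let $O$ be the set of blocks containing an uncensored subject. Then $O$ is a uniform random subset of $\{1,\dots,q\}$. The data reveal exactly the censoring pattern and $(\beta_j)_{j\in O}$.

Take $V_i=\delta_iY_i^*/\alpha$, and let $Q_i$ be the point mass at $(-3,0)$. Since $\alpha\ge1/(2s)$, (A1) holds with $\sigma^2=8$ and no bias. Also $r_i\le(1-\alpha)^{-1}\le2$, and

$$
\sum_i\int(r_i-1)^2dP_i=n(2^{1/s}-1)\le n/s\le2q\le\chi_n.
$$

Thus (A2) holds.

*A family of sets.* Put $k=\lfloor(K-1)/2\rfloor$ and $\Lambda=\lfloor\sqrt q\rfloor$. Given sets of blocks $T_1,\dots,T_N$, each of size $\Lambda$, call $T_a$ *hidden* if $T_a\cap O=\emptyset$. Let $\nu$ be the number of hidden sets, and put $c_0=1/(16e^4)$. Let $\mathcal E$ be the event that

$$
O\ne\emptyset,\qquad c_0k\le\nu\le k,\qquad\sum_{a<a'\ \rm hidden}|T_a\cap T_{a'}|\le2k^2.
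$$

We claim that the sets can be chosen so that $P(\mathcal E)\ge c_0/6$.

Choose them independently and uniformly. For large $q$, the number $v=q-|O|$ lies in $[q/2,q/2+\sqrt q]$ with probability at least $1/3$. Given $O$, each set is hidden with probability $u_v=\binom v\Lambda/\binom q\Lambda$. On this range,

$$
\frac{u_{v+1}}{u_v}=\frac{v+1}{v+1-\Lambda}\le1+\frac{4\Lambda}{q},
$$

so the $u_v$ differ by a factor of at most $e^4$. Their maximum $\bar u$ tends to zero. With $N=\lfloor k/(2\bar u)\rfloor$, the conditional mean $\bar\nu=Nu_v$ lies in $[k/(4e^4),k/2]$. By Markov's inequality,

$$
E\{\nu I(\nu\le k)\mid O\}=\bar\nu\,P\{{\rm Bin}(N-1,u_v)<k\}\ge\bar\nu/2.
$$

Hence $P(\bar\nu/4<\nu\le k\mid O)\ge\bar\nu/(4k)\ge c_0$.

Given $O$ and the indices of the hidden sets, these sets are independent and uniform within the complement of $O$. When $\nu\le k$, their expected total pairwise overlap is at most $k^2\Lambda^2/(2v)\le k^2$. The overlap is therefore at most $2k^2$ with conditional probability at least $1/2$. This proves the claim on average over the sets. We fix a choice for which it holds.

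*The prior.* For each nonempty set $F$ of blocks, let $\mathcal N_F\subset\mathbb F_2^q$ be spanned by the indicator vectors of those $T_a$ that are disjoint from $F$. Draw $y$ uniformly from $\mathbb F_2^q$. Independently for each $F$, draw *shares* $(z_{F,j})_{j\in F}$ in the group $\mathbb F_2^q/\mathcal N_F$, uniformly subject to

$$
\sum_{j\in F}z_{F,j}=y+\mathcal N_F.
$$

Encode the list $(z_{F,j})_{F\ni j}$ injectively as a number $t_j\in[0,1/q]$, and put

$$
\beta_j=s^{-1/2}(-1)^{y_j}(1+t_j).
$$

Let $\Theta$ be the finite support of this prior.

When $O\ne\emptyset$, the posterior of $y$ is uniform on the coset $y+\mathcal N_O$. To see this, note that the data consist of the $y_j$ and the shares of the blocks $j\in O$. The shares with $F=O$ determine the coset. If $F\not\subset O$, the visible shares are independent and uniform whatever $y$ is. If $F\subset O$, then $\mathcal N_O\subset\mathcal N_F$, so the law of the shares is constant on the coset. Finally, $y_j$ is constant on the coset for $j\in O$.

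*The candidates.* The event $\mathcal E$ is observable. Outside it, let all candidates be zero. On $\mathcal E$, let $U$ be the union of the hidden sets, and let $U'$ consist of the blocks lying in at least two of them. Since $k=o(\sqrt q)$,

$$
|U'|\le2k^2,\qquad|U|\ge\nu\Lambda-2k^2\ge cK\sqrt q.
$$

Let $y'$ be the lexicographically first element of the observed coset. Let $f\in\mathbb R^n$ equal $s^{-1/2}(-1)^{y_j'}$ on each block $j>\lceil l_n\rceil$, and zero elsewhere. The first candidate is the restriction of $f$ to the blocks outside $U$. For each hidden $T_a$, include the restrictions of $f$ and of $-f$ to $T_a\setminus U'$. This uses at most $2k+1\le K$ candidates, and we set the rest to zero.

Every candidate vanishes on the first $\lceil l_n\rceil$ blocks, so $L^*\ge l_n$. On $\mathcal E$, the vector $y-y'$ vanishes outside $U$ and is constant on each hidden $T_a\setminus U'$. Suitable weights in $\{0,1\}^K$ therefore give

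$$
L^*\le4(|U'|+\lceil l_n\rceil)+1=o(K\sqrt q).\tag{A.8}
$$

To check (A3), note that on $\mathcal E$ the first candidate has constant modulus on a support of at least $n/2$ subjects. The other candidates are supported on censored subjects, disjointly from the first. Thus every unit vector $u\in\mathcal S(Z)$ has $u_i^2\le2/n$ when $\delta_i=1$. It follows that

$$
\rho^2\le\|(R-I)\Pi\|^2\le\Big(\frac{\alpha}{1-\alpha}\Big)^2+\frac2n\sum_i\delta_i,
$$

whose expectation tends to zero. This proves (i).

*The lower bound.* For $j\in U$, the bit $y_j$ is uniform under the posterior. An estimator incurs loss at least one on every block where its average fails to have the sign $(-1)^{y_j}$. The number of such blocks in $U$ is at most $|U|$ and has posterior mean at least $|U|/2$. It is therefore at least $|U|/4$ with posterior probability at least $1/3$.

With probability at least $c_0/18$ under the prior, we thus have both (A.8) and $\|\check\mu-\mu\|^2\ge cK\sqrt q$. This proves (ii). ∎

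### Proof of Proposition 1

By Lemma 2(i), the laws of $\tilde Z$ and $Z$ are within $\gamma_n$ in total variation. This proves the second claim. It also shows that

$$
\rho':=\rho(\tilde Z)+Ch=o_p(1),\qquad\|b(\tilde Z)\|+\sigma\sqrt{K/h}=o_p\big(\sqrt{\tilde L^*}\big).
$$

Condition on $\tilde Z$, and put $f^0=\Pi\mu$ and $\bar\Gamma=E(\Gamma\mid\tilde Z)$. Fix $\eta>0$, and let $y=\eta\sqrt{\tilde L^*}$. Consider the sphere $\{f\in\mathcal S(\tilde Z):\|f-f^0\|=y\}$. When $\rho'\le1/4$, integration of (A.1) along the segment from $f^0$ to a point $f$ of this sphere gives

$$
\bar\Gamma(f)-\bar\Gamma(f^0)\ge\frac{y^2}{4}-y\big\{\rho'\sqrt{\tilde L^*}+C(\|b\|+\sigma)\big\}=\{1/4-o_p(1)\}\,y^2.
$$

Next we bound $\sup|(\Gamma-\bar\Gamma)(f)-(\Gamma-\bar\Gamma)(f^0)|$ over the sphere. The part involving $V_i$ is linear in $f$. As in (A.2), its supremum has conditional expectation at most $C\sigma y\sqrt{K/h}$. Since $\Psi$ is $\sigma$-Lipschitz, symmetrization and (R3) bound the corresponding expectation for the other part by

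$$
4\sigma y\,E\big\{\|\Pi(\varepsilon_iJ_i/h)_{i\le n}\|\;\big|\;\tilde Z\big\}\le C\sigma y\sqrt{K/h}.
$$

Both bounds are $o_p(y^2)$. Hence, with probability tending to one, $\Gamma>\Gamma(f^0)$ on the whole sphere. Since $\Gamma$ is convex and $f^0\in\mathcal B(\tilde Z)$, its minimizer over $\mathcal B(\tilde Z)$ then lies within distance $y$ of $f^0$. By (A.3), $\tilde L(\tilde\omega)\le(1+\eta)^2\tilde L^*$ with probability tending to one. ∎
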